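# Sharp bounds on the lifting coefficients for the supermodular covering knapsack polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the linear 0–1 knapsack set, the lifting coefficients of a minimal cover are determined up to one unit. Atamtürk and Bhardwaj (2015) bound the lifting coefficients of a pack for the upper level set of a non-decreasing supermodular function. Their bounds rest on quantities that are NP-hard to compute, and they can be arbitrarily far apart even for nearly modular functions.

We first give a lower bound that dominates theirs and takes $n+1$ function evaluations, where $n$ is the number of variables. For maximal packs we then extend the one-unit theorem: each coefficient lies between $\lfloor(1-\omega)^2(V-1)\rfloor$ and a polynomially computable integer $V$, where $\omega$ is the curvature of the function. For maximal packs of non-decreasing conic quadratic knapsacks we determine the worst-case range of a coefficient. We also show that, in every lifted facet, all but $O(\varepsilon^{-2}\log n)$ coefficients exceed $(1-\varepsilon)(U-\sqrt U)-1$, where $U$ is the largest value that the coefficient can take. The bounds for maximal packs are best possible, the last one up to a constant factor in the number of exceptions.

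## 1. Introduction

Let $N$ be a set of $n$ elements. For a set function $f$ on $N$, write $\rho_i(S):=f(S\cup i)-f(S)$ for $i\notin S$. The function is *supermodular* if $\rho_i(S)\le\rho_i(T)$ whenever $S\subseteq T\subseteq N\setminus i$. We identify sets with their characteristic vectors and singletons with their elements, and we put $\mathbf v(S):=\sum_{i\in S}v_i$. This paper is about the covering knapsack set
$$K:=\{\mathbf x\in\{0,1\}^N: f(\mathbf x)\ge d\}$$
of a non-decreasing supermodular function $f$.

The leading example is a covering constraint with independent normal coefficients that must hold with a prescribed probability above $1/2$. It gives rise to the *conic quadratic* function
$$f(S)=\mathbf u(S)-\sqrt{\mathbf c(S)},\qquad c_j=\sigma_j^2,\quad 0\le\sigma_j\le u_j. \tag{1}$$
Here $u_j$ is a mean and $\sigma_j$ is a standard deviation multiplied by a normal quantile. The condition $\sigma_j\le u_j$ is equivalent to $f$ being non-decreasing.

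A set $P\subset N$ with $f(P)<d$ is a *pack*. It is *maximal* if $f(P\cup j)\ge d$ for all $j\notin P$. Throughout, $C:=N\setminus P$ and $m:=|C|$. A *lifted pack inequality* is a valid inequality for $K$ of the form
$$\mathbf x(C)-\sum_{i\in P}\alpha_i(1-x_i)\ge1. \tag{2}$$
Let $\mu_h$ and $\nu_h$ be the maximum and the minimum of $f(P\cup T)$ over the $h$-element sets $T\subseteq C$. The main result of Atamtürk and Bhardwaj [1, Proposition 11] is that the coefficients of a facet (2) satisfy
$$\rho_i(\emptyset)\ge f(N)-\nu_{m-h}\ \Longrightarrow\ \alpha_i\ge h, \tag{3}$$
$$\rho_i(N\setminus i)\le\mu_{h+1}-d\ \Longrightarrow\ \alpha_i\le h. \tag{4}$$

These bounds have two limitations. First, as noted in [1], computing $\mu_h$ and $\nu_h$ is NP-hard. Second, nothing keeps the two bounds close to each other. For modular $f$ and maximal $P$ they differ by at most one, but an arbitrarily small relative deviation from modularity can put them arbitrarily far apart (Section 2.3).

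We address both limitations. Let $U_i$ be the coefficient that $x_i$ receives when it is lifted first, which is the best possible upper bound on $\alpha_i$. The following results hold for every facet of the form (2), whether or not it can be obtained by sequential lifting.

- For any pack, the threshold in (3) can be replaced with one that is never larger. The resulting bounds for all $i\in P$ take $n+1$ evaluations of $f$ (Proposition 2).
- Let $P$ be maximal, and let $f$ have *curvature* at most $\omega\in[0,1]$, that is, $\rho_j(\emptyset)\ge(1-\omega)\rho_j(N\setminus j)$ for all $j$. Then $\lfloor(1-\omega)^2(V_i-1)\rfloor\le\alpha_i\le U_i\le V_i$ for an integer $V_i$ found by sorting (Proposition 4).
- Let $P$ be maximal, let $f$ have the form (1), and let $U_i\ge1$. With $\kappa_j=\sigma_j/u_j$ and $\kappa_C=\max_{j\in C}\kappa_j$, Proposition 6 gives
$$0\le U_i-\alpha_i\le1+\big\lceil\max\{\kappa_i(U_i-1),\ \kappa_C(\sqrt{U_i}-1)\}\big\rceil.$$
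- For maximal $P$ and $f$ of the form (1), the term linear in $U_i$ matters for few variables in any one facet. For $0<\varepsilon<1$, all but $O(\varepsilon^{-2}\log m)$ coefficients exceed $(1-\varepsilon)(U_i-\sqrt{U_i})-1$, with no assumption on the curvature (Proposition 7).

Propositions 8 and 9 give matching examples for the last three results.

**Relevant literature.** The one-unit theorem for the linear knapsack set is due to Balas [5] and Balas and Zemel [6]. Letchford and Souli [10] and Prasad et al. [11] give more recent sequence-independent lifting procedures for that set. Atamtürk and Narayanan [3] bound the lifting coefficients of covers for the submodular knapsack set $\{\mathbf x: F(\mathbf x)\le b\}$ and show that their lower bound problem is NP-hard. Complementing the variables turns their set into $K$, with $f(S)=F(N)-F(N\setminus S)$ and $d=F(N)-b$. Propositions 2 and 4 therefore apply to lifted cover inequalities as well. Joung and Park [9] lift covers of chance-constrained knapsacks approximately by robust optimization.

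Our proofs build on the exchange argument of [5] and [1]. We also use the greedy vectors of Edmonds [8], from which Atamtürk and Bhardwaj [2] derive linear knapsack relaxations and their lifted covers. Here a greedy vector bounds the coefficients of all lifted facets of the nonlinear set itself. Curvature was introduced by Conforti and Cornuéjols [7], and its supermodular form is used by Bai and Bilmes [4]. We are not aware of an earlier guarantee on the distance between the lifting bounds for these nonlinear sets.

**Outline.** Section 2 proves the bounds, first for general $f$ and then for the conic quadratic case, and shows that they are sharp. Section 3 discusses their computation.

## 2. Polyhedral analysis

We keep the assumptions of [1]:

(A.1) $f$ is non-decreasing;

(A.2) $f(\emptyset)=0$;

(A.3) $f(N\setminus i)\ge d$ for each $i\in N$.

By (A.1) and (A.3), $\operatorname{conv}(K)$ is full-dimensional and $m\ge2$. A set $S$ is called *feasible* if $f(S)\ge d$.

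**Definition 1.** A vector $\boldsymbol\alpha\in\mathbb R^P$ is a *lifting* of the pack $P$ if (2) is valid for $K$. A feasible set $S$ is *tight* if $|S\cap C|=1+\boldsymbol\alpha(P\setminus S)$. The lifting is *maximal* if for each $i\in P$ some tight set does not contain $i$.

If (2) defines a facet, then $\boldsymbol\alpha$ is maximal, since otherwise (2) would be a multiple of $x_i\le1$. Sequential lifting starts with the variables of $P$ fixed at one and releases them one at a time, giving each the largest valid coefficient. It always yields a maximal lifting, and it yields a facet when $P$ is maximal [1, Proposition 8]. A variable that is lifted first receives the coefficient
$$U_i:=\min\{|T|: T\subseteq C,\ f((P\setminus i)\cup T)\ge d\}-1. \tag{5}$$

**Lemma 1.** *Let $\boldsymbol\alpha$ be a lifting of a pack $P$.*

(i) *For each $i\in P$ we have $\alpha_i\le U_i$.*

(ii) *If $S$ is tight, $I\subseteq P\setminus S$, $H\subseteq S\cap C$, and $(S\cup I)\setminus H$ is feasible, then $\boldsymbol\alpha(I)\ge|H|$.*

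**Proof.** For (i), evaluate (2) at $(P\setminus i)\cup T$, where $T$ is optimal in (5). For (ii), the left-hand side of (2) at $(S\cup I)\setminus H$ equals $1-|H|+\boldsymbol\alpha(I)$. □

Taking $H=\emptyset$ shows that maximal liftings are nonnegative. The hypothesis of (4) implies $U_i\le h$, because a set attaining $\mu_{h+1}$ is then feasible in (5). Thus part (i) contains (4).

### 2.1. A greedy lower bound

Number the elements of $C$ as $1,\dots,m$ in any order, and let
$$w_j:=\rho_j(P\cup\{1,\dots,j-1\}),\qquad j\in C.$$
Let $W_h$ be the sum of the $h$ largest entries of $\mathbf w$.

**Proposition 2.** *Let $\boldsymbol\alpha$ be a maximal lifting of a pack $P$, and let $i\in P$ and $h\in\{0,\dots,m\}$. If $\rho_i(\emptyset)\ge W_h$, then $\alpha_i\ge h$. Moreover, $W_h\le f(N)-\nu_{m-h}$.*

**Proof.** Take a tight set $S$ with $i\notin S$, and put $T=S\cap C$. Let $H$ consist of the last $\min\{h,|T|\}$ elements of $T$. Delete them from $S$ in decreasing order of index. When $j$ is deleted, the remaining set lies in $P\cup\{1,\dots,j-1\}$, so $f$ drops by at most $w_j$. Hence
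$$f((S\cup i)\setminus H)\ge f(S)-\mathbf w(H)+\rho_i(\emptyset)\ge d.$$
No subset of $P$ is feasible, so $H\ne T$. Therefore $|H|=h$, and Lemma 1(ii) gives $\alpha_i\ge h$.

Now let $H'$ index the $h$ largest entries of $\mathbf w$. Add its elements to $N\setminus H'$ in increasing order of index. When $j$ is added, the current set contains $P\cup\{1,\dots,j-1\}$, so $f$ grows by at least $w_j$. Thus $W_h\le f(N)-f(N\setminus H')\le f(N)-\nu_{m-h}$. □

**Example.** Let $m\ge3$ be odd, $P=\{i\}$, $d=m$, and
$$f(\mathbf x)=(m-1)x_i+\mathbf x(C)+x_1(x_2+\dots+x_m).$$
Since $f(N)-\nu_{m-1}=m>\rho_i(\emptyset)$, bound (3) gives only $\alpha_i\ge0$. On the other hand, $\mathbf w=(1,2,\dots,2)$, and Proposition 2 gives $\alpha_i\ge(m-1)/2=U_i$.

### 2.2. The range of a lifting coefficient

Both (3) and Proposition 2 charge $i$ for the most valuable elements of $C$. However, a feasible set without $i$ has more than $U_i$ elements in $C$, and we are free to exchange $i$ for the least valuable of them. This observation ties the lower bound to the upper bound. The next lemma allows the elements to be chosen fractionally.

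**Lemma 3.** *Let $S$ be feasible, $i\in P\setminus S$, and $D\subseteq S\cap C$. Let $a_j\ge\rho_j(S\setminus j)$ for $j\in D$, and suppose that $\mathbf y\in[0,1]^D$ satisfies $\mathbf a'\mathbf y\le\rho_i(S\setminus D)$. Then $(S\cup i)\setminus H$ is feasible for some $H\subseteq D$ with $|H|=\lfloor\mathbf y(D)\rfloor$.*

**Proof.** Let $H$ consist of the $\lfloor\mathbf y(D)\rfloor$ elements of $D$ with the smallest $a_j$. As $\mathbf a\ge\mathbf 0$, we have $\mathbf a(H)\le\mathbf a'\mathbf y$. By supermodularity,
$$f((S\cup i)\setminus H)=f(S\setminus H)+\rho_i(S\setminus H)\ge f(S)-\mathbf a(H)+\rho_i(S\setminus D)\ge d.\qquad\square$$

Fix $i\in P$. Put $a_j:=\rho_j(N\setminus\{i,j\})$ for $j\in C$, and renumber $C$ so that $a_1\ge\dots\ge a_m$. Assumption (A.3) implies $a_1>0$. Define
$$V_i:=\min\{t: f((P\setminus i)\cup\{1,\dots,t\})\ge d\}-1,$$
$$\theta_i:=\frac{\rho_i(\emptyset)}{\rho_i(N\setminus i)},\qquad \gamma_i:=\min_{j\in C:\,a_j>0}\frac{\rho_j(P\setminus i)}{a_j},$$
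with $\theta_i:=1$ if $\rho_i(N\setminus i)=0$. Both ratios lie in $[0,1]$. They are at least $1-\omega$ if $f$ has curvature at most $\omega$.

**Proposition 4.** *If $\boldsymbol\alpha$ is a maximal lifting of a maximal pack $P$, then for each $i\in P$,*
$$\lfloor\theta_i\gamma_i(V_i-1)\rfloor\le\alpha_i\le U_i\le V_i. \tag{6}$$

**Proof.** The upper bounds follow from Lemma 1(i) and (5). Write $V=V_i$, $\gamma=\gamma_i$ and $B=P\setminus i$. Since $\alpha_i\ge0$, we may assume $V\ge1$. For $j\in C$ and $B\subseteq Q\subseteq N\setminus\{i,j\}$, supermodularity gives
$$\gamma a_j\le\rho_j(Q)\le a_j. \tag{7}$$

Let $A=\{1,\dots,V\}$. The definition of $V$ and the maximality of $P$ give $f(B\cup A)<d\le f(P\cup 1)$. Therefore
$$\gamma\,\mathbf a(A\setminus1)\le f(B\cup A)-f(B\cup1)<\rho_i(B\cup1)\le\rho_i(N\setminus i). \tag{8}$$

Take a tight set $S$ with $i\notin S$, and let $T=S\cap C$. Then $f(B\cup T)\ge d>f(B\cup A)$. Subtracting $f(B\cup(A\cap T))$ and using (7), we get
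$$\gamma a_V|A\setminus T|\le\gamma\,\mathbf a(A\setminus T)<\mathbf a(T\setminus A)\le a_V|T\setminus A|.$$
Thus $|T\setminus A|>\gamma|A\setminus T|$, and we may define $\mathbf y\in[0,1]^T$ by
$$y_j=\begin{cases}0,& j=1,\\ \gamma,& j\in(A\cap T)\setminus1,\\ \gamma\,|A\setminus(T\cup1)|\,/\,|T\setminus A|,& j\in T\setminus A.\end{cases}$$
We have $\mathbf y(T)=\gamma(V-1)$. No entry of $\mathbf a$ outside $A$ exceeds an entry in $A$, so $\mathbf a'\mathbf y\le\gamma\,\mathbf a(A\setminus1)$. By (8),
$$\mathbf a'(\theta_i\mathbf y)\le\rho_i(\emptyset)\le\rho_i(S\setminus T).$$
Apply Lemma 3 to $D=T$ and the vector $\theta_i\mathbf y$, and then Lemma 1(ii). □

For modular $f$ we have $\theta_i=\gamma_i=1$, and (6) is the one-unit range of [5,6].

### 2.3. The conic quadratic case

In this subsection and the next, $f$ has the form (1). Let $\kappa_j:=\sigma_j/u_j\in[0,1]$, with $\kappa_j:=0$ if $u_j=0$. Let $\kappa_C$ and $\kappa_P$ be the largest values of $\kappa_j$ on $C$ and on $P$. Define
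$$\eta_i:=U_i-1-\kappa_C(\sqrt{U_i}-1)\quad\text{if }U_i\ge1,\qquad \eta_i:=0\quad\text{if }U_i=0.$$
Note that $\eta_i\ge U_i-\sqrt{U_i}\ge0$.

In (6) the nonlinearity on $C$ costs a factor $\gamma_i$. For functions (1) it costs only a square-root term, and this loss does not accumulate with the loss caused by $i$ itself.

**Lemma 5.** *Let $P$ be a maximal pack, $S$ a feasible set, and $i\in P\setminus S$ with $U_i\ge1$. Let $\theta\in[0,1]$ satisfy $\theta u_i\le\rho_i(S\cap P)$. Then $(S\cup i)\setminus H$ is feasible for some $H\subseteq S\cap C$ with*
$$|H|\ge\lfloor\min\{\theta(U_i-1),\ \eta_i\}\rfloor>\theta\eta_i-1.$$

**Proof.** The last inequality follows from $0\le\eta_i\le U_i-1$. Write $U=U_i$. By (5), $|S\cap C|>U$. Choose $A\subseteq S\cap C$ with $|A|=U$. Let $j$ be an element of $A$ with the largest $\sigma_j$, and put $D=A\setminus j$.

By (5) and the maximality of $P$, we have $f((P\setminus i)\cup A)<d\le f(P\cup j)$. With $s=\mathbf c(P\setminus i)$, this gives
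$$\mathbf u(D)<u_i+\Big[\sqrt{s+c_j+\mathbf c(D)}-\sqrt{s+c_j+c_i}\Big]. \tag{9}$$
We apply Lemma 3 with $\mathbf a=\mathbf u$ in each of two cases.

*Case 1: $\mathbf c(D)\le c_i$.* Then $\mathbf u(D)<u_i$. The vector $\mathbf y$ with all entries equal to $\theta$ has $\mathbf y(D)=\theta(U-1)$ and $\mathbf u'\mathbf y\le\theta u_i\le\rho_i(S\setminus D)$.

*Case 2: $\mathbf c(D)>c_i$.* The bracket in (9) is non-increasing in $s$, so (9) also holds with $s=0$. That is, $f(A)<f(\{i,j\})$. Since $j\in S\setminus D$,
$$f(A)-f(j)<\rho_i(j)\le\rho_i(S\setminus D). \tag{10}$$
Let $\tau=\sqrt{\mathbf c(A)}>0$, and put $z_k=\sigma_k/(\tau+\sigma_j)\in[0,1]$ for $k\in D$. As $\mathbf c(D)=\tau^2-\sigma_j^2$, we have $\sum_{k\in D}\sigma_kz_k=\tau-\sigma_j$. The Cauchy–Schwarz inequality and $\tau\le\sqrt U\sigma_j$ give
$$\mathbf z(D)^2\le(U-1)\frac{\tau-\sigma_j}{\tau+\sigma_j}\le(U-1)\frac{\sqrt U-1}{\sqrt U+1}=(\sqrt U-1)^2.$$
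Set $y_k=1-\kappa_Cz_k$. Then $\mathbf y\in[0,1]^D$ and $\mathbf y(D)\ge\eta_i$. Since $\kappa_Cu_k\ge\sigma_k$,
$$\mathbf u'\mathbf y\le\mathbf u(D)-(\tau-\sigma_j)=f(A)-f(j).$$
By (10), Lemma 3 applies. □

**Proposition 6.** *Let $f$ have the form (1), and let $\boldsymbol\alpha$ be a maximal lifting of a maximal pack $P$. For each $i\in P$ with $U_i\ge1$,*
$$U_i-1-\big\lceil\max\{\kappa_i(U_i-1),\ \kappa_C(\sqrt{U_i}-1)\}\big\rceil\le\alpha_i\le U_i. \tag{11}$$
*If $U_i=0$, then $\alpha_i=0$.*

**Proof.** We know that $0\le\alpha_i\le U_i$. If $U_i\ge1$, apply Lemma 5 to a tight set without $i$, taking $\theta=1-\kappa_i$. This is allowed because $(1-\kappa_i)u_i=\rho_i(\emptyset)$. Lemma 1(ii) then gives (11). □

**Example.** Let $U\ge2$, $P=\{i\}$ and $C=\{0,1,\dots,U\}$. Set
$$u_i=2U^2+U-1,\qquad u_0=2U^2,\qquad \sigma_i=\sigma_0=2U,$$
and $u_j=1$, $\sigma_j=0$ for $1\le j\le U$. With $d=f(C)=f(P)+1$, the pack is maximal and $U_i=U$. The curvature is at most $1/U$. Nevertheless,
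$$\rho_i(\emptyset)=2U^2-U-1<2U^2-2(\sqrt2-1)U=\rho_0(N\setminus0)\le f(N)-\nu_{m-1}.$$
So (3) and (4) give no more than $0\le\alpha_i\le U$, whereas (11) gives $U-2\le\alpha_i\le U$.

### 2.4. The number of small coefficients

When $\kappa_i$ is close to one, a single coefficient can lie far below $U_i$. We now show that this cannot happen to many coefficients of the same inequality. The reason is that a small $\alpha_i$ requires a tight set of small variance. Such a set omits most of the elements that resemble $i$, and inserting these together raises the variance quickly.

**Proposition 7.** *Let $f$ have the form (1), let $\boldsymbol\alpha$ be a maximal lifting of a maximal pack $P$, and let $0<\varepsilon<1$. Then the set $E:=\{i\in P:\alpha_i\le(1-\varepsilon)\eta_i-1\}$ satisfies*
$$|E|\le1+22\,(\kappa_P/\varepsilon)^2\,\lceil\log_2(2m)\rceil.$$

**Proof.** Assume $E\ne\emptyset$. For $i\in E$, the inequality $\alpha_i\ge0$ gives $\eta_i>1$. Hence $U_i\ge3$ and $m\ge4$.

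*Step 1: the means on $E$ take few scales.* If a set $Q$ with $k\notin Q$ contains an element $l$ with $c_l\ge c_k$, then
$$\rho_k(Q)\ge u_k-(\sqrt2-1)\sigma_k\ge u_k/2. \tag{12}$$
Let $A$ consist of three elements of $C$ with the largest means, and let $\bar u$ be the smallest of these three means. Let $j\in A$ have the largest $c_j$ in $A$. By the maximality of $P$ and (12),
$$f(P\cup A)-d\ge f(P\cup A)-f(P\cup j)\ge\bar u.$$
Also $f(N)-f(P\cup A)\le(m-3)\bar u$. For $i\in E$ the set $(P\setminus i)\cup A$ is infeasible, so $0\le f(P\cup A)-d<u_i$. Combining these inequalities gives
$$f(N)-d\le(m-2)\big(f(P\cup A)-d\big)<mu_i.$$

Let $k^*$ maximize $c_k$ over $P$. For $k\in P\setminus k^*$, (12) and (A.3) give $u_k/2\le\rho_k(N\setminus k)\le f(N)-d$. Thus $u_k<2mu_i$ for all $i,k\in E\setminus k^*$. We can therefore split $E\setminus k^*$ into at most $\lceil\log_2(2m)\rceil$ *classes*, within each of which the means differ by a factor of at most two.

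*Step 2: the tight sets have small variance.* Let $i\in E$, let $S$ be a tight set without $i$, and put $s=\mathbf c(S\cap P)$. Lemmas 5 and 1(ii), with $\theta=\rho_i(S\cap P)/u_i$, give $\alpha_i>\theta\eta_i-1$. Hence $\theta<1-\varepsilon$, which means $\sqrt{s+c_i}-\sqrt s>\varepsilon u_i$. It follows that $\kappa_i>0$ and $c_i>2\varepsilon u_i\sqrt s$. Therefore
$$\mathbf c(S\cap P)<\frac{\kappa_i^2}{4\varepsilon^2}\,c_i. \tag{13}$$

*Step 3: a simultaneous exchange.* Split each class into *groups* by the condition $\kappa/2<\kappa_i\le\kappa$, where $\kappa=2^{-p}\kappa_P$ and $p=0,1,2,\dots$. Fix a nonempty group $\Gamma$ and its value of $\kappa$. The values $c_i$ on $\Gamma$ differ by a factor of at most 16.

Take an element of $\Gamma$ with the smallest $c_i$, and a tight set $S$ that does not contain it. By (13),
$$|\Gamma\cap S|<\frac{\kappa^2}{4\varepsilon^2}.$$
Write $I=\Gamma\setminus S=\{i_1,\dots,i_t\}$, where $t\ge1$ and $\eta_{i_1}\le\dots\le\eta_{i_t}$. Starting with $S_0=S$, apply Lemma 5 repeatedly to obtain feasible sets
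$$S_l=(S_{l-1}\cup i_l)\setminus H_l,\qquad l=1,\dots,t.$$
In step $l$ use $\theta=\rho_{i_l}(S_{l-1}\cap P)/u_{i_l}$. Since $\mathbf c(S_{l-1}\cap P)\ge(l-1)c_{i_l}/16$, this value satisfies
$$1-\theta\le\frac{4\kappa}{\sqrt{l+15}+\sqrt{l-1}}\le4\kappa\big(\sqrt l-\sqrt{l-1}\big)=:e_l.$$
Thus $|H_l|>(1-e_l)\eta_{i_l}-1$.

The sets $H_l$ are disjoint subsets of $S\cap C$. The numbers $e_l$ decrease and sum to $4\kappa\sqrt t$, while the numbers $\eta_{i_l}$ do not decrease. Lemma 1(ii) and Chebyshev's sum inequality give
$$\boldsymbol\alpha(I)>\sum_{l=1}^t(1-e_l)\eta_{i_l}-t\ge\Big(1-\frac{4\kappa}{\sqrt t}\Big)\boldsymbol\eta(I)-t.$$
But $I\subseteq E$ gives $\boldsymbol\alpha(I)\le(1-\varepsilon)\boldsymbol\eta(I)-t$. Hence $t<16\kappa^2/\varepsilon^2$, and $|\Gamma|<\frac{65}{4}\kappa^2/\varepsilon^2$.

Summing over $p$, each class has at most $\frac{65}{3}(\kappa_P/\varepsilon)^2\le22(\kappa_P/\varepsilon)^2$ elements. Together with Step 1, this proves the claim. □

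### 2.5. Sharpness

The lower bounds in (6) and (11) cannot be raised for any values of the parameters in the ranges below.

**Proposition 8.** *Let $U\ge1$ be an integer.*

(i) *For all $\theta,\gamma\in(0,1]$, there are a set $K$, a maximal pack $P$, an element $i\in P$ and a facet (2) with $\theta_i=\theta$, $\gamma_i=\gamma$, $U_i=V_i=U$ and $\alpha_i=\lfloor\theta\gamma(U-1)\rfloor$.*

(ii) *For all $\kappa',\kappa''\in[0,1]$, there are a set $K$ with $f$ of the form (1), a maximal pack $P$, an element $i\in P$ and a facet (2) with $\kappa_i\le\kappa'$, $\kappa_C\le\kappa''$, $U_i=U$ and*
$$\alpha_i=U-1-\big\lceil\max\{\kappa'(U-1),\ \kappa''(\sqrt U-1)\}\big\rceil.$$

**Proof.** By Propositions 4 and 6, it suffices to find facets in which $\alpha_i$ is at most the stated value. All the examples follow one pattern.

Let $G$ be convex on $\mathbb Z_+$, with $G(0)=0<G(1)$ and $G(t+1)-G(t)\to1$ as $t\to\infty$. Let $0\le q\le r$, where
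$$G(U)-G(1)<r\le G(U+1)-G(1). \tag{14}$$
For large $m$, put $v=G(m)-G(1)-r\ge0$ and $P=\{i,k\}$. Define a supermodular function $F$ on $P$ by $F(\emptyset)=0$, $F(i)=q$, $F(k)=v$ and $F(P)=v+r$. Let
$$f(S)=F(S\cap P)+G(|S\cap C|),\qquad d=G(m)=F(P)+G(1).$$
Then (A.1)–(A.3) hold, $P$ is a maximal pack, and (14) gives $U_i=V_i=U$.

For large $m$ we have $G(m)-G(m-\lfloor q\rfloor-1)>q$, so $U_k\ge m-1-\lfloor q\rfloor$. Lift $x_k$ first and $x_i$ second. The resulting facet has $\alpha_k=U_k$. Since $C$ is feasible, $\alpha_i+\alpha_k\le m-1$. Therefore $\alpha_i\le\lfloor q\rfloor$.

It remains to choose the data. Below, $\xi>0$ is sufficiently small.

For (i), take
$$G(t)=\max\{\gamma t,\ t-(1-\gamma)(U+1)\},\qquad r=\gamma(U-1)+\xi,\qquad q=\theta r.$$
Then $\theta_i=\theta$, $\gamma_i=\gamma$ and $\lfloor q\rfloor=\lfloor\theta\gamma(U-1)\rfloor$.

For (ii), suppose first that $\kappa'(U-1)$ attains the maximum. Take $u_j=1$ and $\sigma_j=0$ on $C$, so that $G(t)=t$. Let $u_i=U-1+\xi$, $\sigma_i=\kappa'u_i$ and $u_k=\sigma_k+v$. Choose $\sigma_k$ so large that
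$$r=u_i+\sigma_k-\sqrt{c_i+c_k}>U-1.$$
Then (14) holds, and $q=(1-\kappa')u_i$ has integer part $\lfloor(1-\kappa')(U-1)\rfloor$.

Otherwise, take $u_j=1$ and $\sigma_j=\kappa$ on $C$, so that $G(t)=t-\kappa\sqrt t$. Here $\kappa=\kappa''$ if $\kappa''<1$, and $\kappa$ is slightly less than one if $\kappa''=1$. Let $\sigma_i=\sigma_k=0$, $u_k=v$ and $u_i=q=r=G(U)-G(1)+\xi$. Then (14) holds and $\lfloor q\rfloor=\lfloor U-1-\kappa''(\sqrt U-1)\rfloor$. □

Since $\eta_i\ge U_i-\sqrt{U_i}$, the next result shows that the count in Proposition 7 has the right order.

**Proposition 9.** *Let $0<\kappa\le1$ and $0<\varepsilon\le\kappa/8$. For arbitrarily large $m$, there are a set $K$ with $f$ of the form (1), a maximal pack with $\kappa_P\le\kappa$, and a facet (2) in which at least $(\kappa/\varepsilon)^2\log_2(m)/384$ coefficients satisfy*
$$\alpha_k\le(1-\varepsilon)(U_k-\sqrt{U_k})-1.$$

**Proof.** Put $g=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$ and $q=\lfloor(\kappa g/2)^2\rfloor$. Since $\kappa g/2\ge\kappa/(8\varepsilon)\ge1$, we have $q\ge(\kappa/\varepsilon)^2/128$. Let $L$ be a large integer, $t=qL$, and $P=\{0,1,\dots,t+1\}$.

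Define integers $z_k$, with increments $\Delta_k=z_k-z_{k-1}$, by $z_{-1}=0$, $z_0=16gq$,
$$\Delta_k=16g\cdot2^b\quad\text{for } bq<k\le(b+1)q,\quad b=0,\dots,L-1,$$
and $z_{t+1}=z_t^2$. Then $z_k\le2q\Delta_k$ for $1\le k\le t$. Set $c_k=z_k^2-z_{k-1}^2$ for $k\in P$. Let $u_k=g\Delta_k$ for $1\le k\le t$, and $u_k=\lceil z_k/\kappa\rceil$ for $k\in\{0,t+1\}$. For $1\le k\le t$ we have $c_k\le4q\Delta_k^2\le\kappa^2u_k^2$. Hence $\kappa_P\le\kappa$.

The value $f(P)=\mathbf u(P)-z_{t+1}$ is a positive integer. Let $m=d=f(P)+1$, and let $u_j=1$ and $\sigma_j=0$ on $C$. Then (A.1)–(A.3) hold and $P$ is a maximal pack. Put
$$\alpha_k=\rho_k(\{0,\dots,k-1\})=u_k-\Delta_k,\qquad k\in P.$$
Supermodularity gives $f(Q)\le\boldsymbol\alpha(Q)$ for $Q\subseteq P$, with equality for initial segments. Every feasible $S$ therefore satisfies
$$|S\cap C|\ge d-f(S\cap P)\ge1+\boldsymbol\alpha(P\setminus S),$$
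so (2) is valid. The sets $P\cup j$, $j\in C$, are tight. For each $k\in P$, so is the union of $\{0,\dots,k-1\}$ with any $1+\sum_{l\ge k}\alpha_l$ elements of $C$. This gives $n$ affinely independent tight points, and (2) defines a facet.

Let $1\le k\le t$. As $c_k<z_{t+1}=\sqrt{\mathbf c(P)}$, we have $u_k-1<\rho_k(P\setminus k)\le u_k$. Thus $U_k=\lceil\rho_k(P\setminus k)\rceil=u_k$. Furthermore, $\varepsilon u_k\le\Delta_k/2$, $\sqrt{u_k}\le\Delta_k/4$ and $1\le\Delta_k/4$. Hence
$$\alpha_k\le u_k-\varepsilon u_k-\sqrt{u_k}-1\le(1-\varepsilon)(U_k-\sqrt{U_k})-1.$$

Finally, for fixed $\varepsilon$ and $\kappa$ we have $m\to\infty$ and $m=O(4^L)$ as $L\to\infty$. So $L\ge\frac13\log_2m$ for large $L$, and $t=qL$ is as large as claimed. □

## 3. Computing the bounds

All the lower bounds of Section 2 hold simultaneously for any maximal lifting. Replacing each $\alpha_i$ in (2) with the largest applicable lower bound therefore gives a valid inequality. By Proposition 2, it is at least as strong as the inequality obtained from (3) with the exact values of $\nu_h$. The next result shows that it can be found in polynomial time.

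**Proposition 10.** *The following operation counts cover all $i\in P$ together.*

(i) *The bounds of Proposition 2 take $n+1$ evaluations of $f$ and $O(n\log n)$ further operations.*

(ii) *The numbers $V_i$, $\theta_i$ and $\gamma_i$ take $O(n^2)$ evaluations and $O(n^2\log n)$ further operations.*

(iii) *If $f$ has the form (1), the numbers $U_i$ take $O(n^4)$ operations.*

**Proof.** For (i), $m+1$ evaluations give $\mathbf w$, and $|P|$ more give the values $\rho_i(\emptyset)$. Sort $\mathbf w$ and use binary search on its partial sums. For (ii), each $i$ requires $O(m)$ evaluations and one sort.

For (iii) we use a standard parametric argument, of the kind applied to conic quadratic knapsacks in [3]. For fixed $t$, the value $f((P\setminus i)\cup T)$ is a convex function of the pair $(\mathbf u(T),\mathbf c(T))$. Its maximum over $t$-element sets $T\subseteq C$ is thus attained at a vertex of the convex hull of these pairs. Each vertex is the unique maximizer of a generic linear function, so it arises from the first $t$ elements of $C$ in the decreasing order of $\lambda_1u_j+\lambda_2c_j$, for some generic $(\lambda_1,\lambda_2)$.

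The lines on which two distinct pairs $(u_j,c_j)$ tie divide the $(\lambda_1,\lambda_2)$-plane into $O(m^2)$ sectors, and the order is constant on each sector. It therefore suffices in (5) to examine the $O(m^3)$ initial segments of these orders. Once their sums are stored, each pair consisting of $i$ and a segment takes constant time. □

Part (iii) does not extend to general supermodular functions unless P = NP. Consider a graph on $C$ with at least $\binom q2$ edges, where $q\ge2$, and let $e(T)$ count the edges within $T$. Take $P=\{i\}$, $d=q+\binom q2$ and
$$f(S)=(d-1)|S\cap P|+|S\cap C|+e(S\cap C).$$
Then $U_i\le q-1$ exactly when the graph has a clique of size $q$. For this reason Proposition 4 works with $V_i$. This bound need not dominate (4), but for a maximal pack it approximates $U_i$ with the guarantee given in (6).

## References

[1] A. Atamtürk, A. Bhardwaj, Supermodular covering knapsack polytope, Discrete Optim. 18 (2015) 74–86.

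[2] A. Atamtürk, A. Bhardwaj, Network design with probabilistic capacities, Networks 71 (2018) 16–30.

[3] A. Atamtürk, V. Narayanan, The submodular knapsack polytope, Discrete Optim. 6 (2009) 333–344.

[4] W. Bai, J. Bilmes, Greed is still good: maximizing monotone submodular+supermodular (BP) functions, in: Proceedings of ICML, 2018.

[5] E. Balas, Facets of the knapsack polytope, Math. Program. 8 (1975) 146–164.

[6] E. Balas, E. Zemel, Facets of the knapsack polytope from minimal covers, SIAM J. Appl. Math. 34 (1978) 119–148.

[7] M. Conforti, G. Cornuéjols, Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado–Edmonds theorem, Discrete Appl. Math. 7 (1984) 251–274.

[8] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69–87.

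[9] S. Joung, S. Park, Lifting of probabilistic cover inequalities, Oper. Res. Lett. 45 (2017) 513–518.

[10] A.N. Letchford, G. Souli, On lifted cover inequalities: a new lifting procedure with unusual properties, Oper. Res. Lett. 47 (2019) 83–87.

[11] S. Prasad, E. Vitercik, M.-F. Balcan, T. Sandholm, New sequence-independent lifting techniques for cover inequalities and when they induce facets, in: Proceedings of IJCAI, 2025.
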